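# NOISE-INDUCED BREAKDOWN IN PRINCIPAL SINGULAR SUBSPACE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal singular subspace network learns the $p$ leading left and right singular directions of a cross-correlation matrix $C$ by a cross-coupled Hebbian rule. We show that its averaged differential equation does not determine its long-run stability. The samples are independent, identically distributed, nondegenerate and light-tailed, for instance Gaussian, and the gain $\eta$ tends to zero.

Suppose that $C$ has rank $p\ge2$ and that $p$ is smaller than both signal dimensions. Then a network started at the exact singular vectors breaks down after a number of samples of exact order $\eta^{-3}$. Either a principal angle comes as close to a right angle as we prescribe, or the weights grow to the edge of an explicit region that does not depend on $\eta$. The gains $\eta(1+\eta k)^{-\gamma}$, $0\le\gamma\le1$, prevent this if and only if $\gamma>1/3$.

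For two neurons and higher rank, one fourth moment of the data decides the outcome whenever it is nonzero. If it is positive, every stable start survives exponentially long. If it is negative, almost every stable start leaves a small fixed neighborhood of the solution set after order $\eta^{-2}$ samples, with high probability.

## 1. INTRODUCTION

Consider zero-mean signals $x\in\Re^n$ and $y\in\Re^m$, with $m\ge n$, and put $C=E[yx^T]$. Its singular values are $s_1\ge\dots\ge s_n$, and we set $s_{n+1}=0$. Fix $p\le n$ with $s_p>s_{p+1}$. The network of Elfadel [1] has weights $L\in\Re^{m\times p}$ and $R\in\Re^{n\times p}$, and outputs $\lambda=L^Ty$ and $\rho=R^Tx$. It learns by

$$L_{k+1}=L_k+\eta_k(y_k-L_k\lambda_k)\rho_k^T,\qquad R_{k+1}=R_k+\eta_k(x_k-R_k\rho_k)\lambda_k^T. \tag{1}$$

For $p=1$ this is the cross-coupled Hebbian rule of Diamantaras and Kung [2]. Averaging gives the ordinary differential equation (ODE)

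$$\dot L=(I-LL^T)CR,\qquad \dot R=(I-RR^T)C^TL. \tag{2}$$

In [1], a Lyapunov function for (2) was found on the set of orthonormal weights. The flow was also related to a Riccati equation when $L^TCR$ is symmetric.

The intended applications are adaptive filtering and control, where learning is never switched off. One therefore needs to know how long (1) keeps the subspaces once it has found them. Near an isolated stable equilibrium, the usual answer is a time exponential in $1/\eta$. For (1), under the assumptions of Section 2.1, we find three different answers.

* If $\operatorname{rank}C=p$ and $2\le p<n$, the network breaks down after order $\eta^{-3}$ samples (Theorem 1 and Corollary 1). This includes the standard model of $p$ sources seen by two arrays with independent noises.
* If $p=2$ and a certain fourth moment is negative, the network leaves a small neighborhood of the solution set after order $\eta^{-2}$ samples, from almost every stable start (Theorem 2).
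* Stable starts survive exponentially long if $p=1$, or if $p=2$ and that moment is positive. So do the exact singular vectors, for every $p$, if the data are whitened Gaussian and $\operatorname{rank}C>p$ (Theorem 2).

The cause is the skew part of $L^TCR$. The ODE conserves it, but the samples do not. Its slow motion turns the left frame relative to the right one, and not all relative positions are stable.

Global results for related flows are in [3, 4]. The single-neuron rule is analyzed through diffusion limits in [5], and deterministic discrete-time cross-coupled dynamics in [6]. Motion along an attracting manifold of equilibria over $\eta^{-2}$ steps is described by the limit theorems of [7, 8]. Its relation to broken symmetries is studied in [9, 10], and parameter drift is an old concern in adaptive filtering [11].

The closest work is that of Pashakhanloo [12]. Using a diffusion approximation, he derived a rotational diffusion of order $\eta^3$ per step for Oja's subspace rule. There the rotation is a symmetry of the dynamics and does no harm. Here it destroys stability, and we must follow the weights beyond the attracting part of the manifold, where those approximations do not apply. We do so with a perturbed test function in the sense of [13].

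## 2. SAMPLED SUBSPACE DYNAMICS

### 2.1. Assumptions and Notation

The pairs $(x_k,y_k)$ are independent copies of $(x,y)$. We assume throughout that

* **(A1)** $E\,e^{c|x||y|}<\infty$ for some $c>0$;
* **(A2)** $\operatorname{Var}(y^TGx)>0$ for every nonzero $G\in\Re^{m\times n}$.

Both hold for nonsingular Gaussian laws and for bounded data with a density. Gains are *admissible* if they are positive and $0\le\eta_{k+1}^{-1}-\eta_k^{-1}\le1$. This implies $\sum\eta_k=\infty$, and it covers $\eta_k=\eta(1+\eta k)^{-\gamma}$ for $0\le\gamma\le1$.

We use the trace inner product and the Frobenius norm $|\cdot|$. Put $w=(L,R)$ and $A=yx^T$. Then (1) reads $w_{k+1}=w_k+\eta_kF_{A_k}(w_k)$, where

$$F_A(w)=\big((I-LL^T)AR,\ (I-RR^T)A^TL\big),\qquad F\triangleq F_C .$$

A dot denotes the derivative along (2), regarded as a function of $w$. We write $\Delta\phi=\phi(w+\eta F_A(w))-\phi(w)$ and take expectations with $w$ fixed. Positive constants $c,c_1,\dots$, and those implicit in $O(\cdot)$, may depend on the law and on the sets and functions chosen. They never depend on the gains.

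Test functions are specified near a compact set and cut off smoothly outside it. A function of a single matrix or scalar variable is cut off in that variable. Taylor's formula and (A1) then give, on the compact set,

$$E\Delta\phi=\eta\dot\phi+\eta^2\mathcal L\phi+O(\eta^3),\qquad \mathcal L\phi\triangleq\tfrac12E\,D^2\phi(F_A,F_A). \tag{3}$$

Choose coordinates in which $C=\operatorname{diag}(S,C_2)$, with $S=\operatorname{diag}(s_1,\dots,s_p)$. From here on, the subscripts 1 and 2 on $L,R,x,y$ denote the first $p$ rows and the remaining rows. Define

$$Z=L^TCR,\quad \Omega=\tfrac12(Z-Z^T),\quad D_L=L^TL-I,\quad D_R=R^TR-I .$$

The *error* is $\zeta=(D_L,D_R,L_2,R_2)$. The *solution manifold* $\mathcal M=\{\zeta=0\}$ consists of the pairs of orthonormal bases of the principal subspaces. On bounded sets, $|\zeta|$ is comparable to the distance to $\mathcal M$, and $F=O(|\zeta|)$. We put

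$$T_\delta=\min\{k:|\zeta(w_k)|>\delta\}.$$

Differentiation gives

$$\dot Z=R^TC^T(I-LL^T)CR+L^TC(I-RR^T)C^TL=R^TC^T\dot L+L^TC\dot R, \tag{4}$$

$$\begin{aligned}\dot D_L&=-Z^TD_L-D_LZ,&\dot L_2&=C_2R_2-L_2Z,\\ \dot D_R&=-ZD_R-D_RZ^T,&\dot R_2&=C_2^TL_2-R_2Z^T.\end{aligned} \tag{5}$$

### 2.2. A Broken Invariant

As observed in [1], $\dot Z$ is symmetric. Hence $\dot\Omega=0$. To describe the effect of one sample on $\Omega$, define

$$\Gamma\triangleq E\big[(y_2^TC_2x_2)\,y_1x_1^T\big], \tag{6}$$

and let $\Omega_\Gamma$ be the skew part of $L_1^T\Gamma R_1$.

**Proposition 1** *Let $J$ be skew, and put*
$$\omega=\langle J,Z\rangle,\qquad G=\dot LJR^T+LJ\dot R^T,\qquad B=(I-LL^T)C(I-RR^T).$$
*Then*
$$\Delta\omega=\eta a+\eta^2b,\qquad a=-y^TGx,\qquad b=(y^TBx)\,\rho^TJ\lambda .$$
*Moreover:*

*(i) $Ea=0$ and $Ea^2\ge c|G|^2$.*

*(ii) $Eb=-\langle J,\Omega_\Gamma\rangle+O(|\zeta|)$ on bounded sets.*

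*(iii) If $\operatorname{rank}C=p$ and $Z$ is invertible, then $B=\dot LZ^{-1}\dot R^T$, and $F(w)=0$ only if $w\in\mathcal M$.*

**Proof:** Expanding the product gives
$$\Delta Z=\eta(R^TA^T\dot L+\dot R^TA^TL)+\eta^2(y^TBx)\rho\lambda^T .$$
Pairing with $J$ yields $a$ and $b$. We have $Ea=\dot\omega=0$, so (i) follows from (A2). On $\mathcal M$ we have $B=\operatorname{diag}(0,C_2)$, $\rho=R_1^Tx_1$ and $\lambda=L_1^Ty_1$, which gives (ii).

In case (iii), $Z=L_1^TSR_1$, so $L_1$ and $R_1$ are invertible and $C=CRZ^{-1}L^TC$. This gives the formula for $B$. Finally, $\dot L_1=(I-L_1L_1^T)SR_1$ and $\dot L_2=-L_2Z$, and likewise for $R$. These vanish only on $\mathcal M$. ∎

### 2.3. Equilibrium Points

Every point of $\mathcal M$ is an equilibrium, but its stability depends on $Z$. A *cell* of radius $r>0$ is a set of one of the forms

$$\{w\in\mathcal M:|\Omega|\le r,\ Z+Z^T\succ0\},\qquad r<s_p-s_{p+1},$$
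$$\{w\in\mathcal M:|\Omega|\le r,\ \det Z>0,\ \operatorname{tr}Z>0\},\qquad p=2,\quad r<(s_1+s_2)/\sqrt2 .$$

A point is *regular* if it belongs to a cell of radius $r>|\Omega|$. The exact singular vectors, $L_1=R_1=I$, are regular. Write (5) as $\dot\zeta=\mathcal A(Z)\zeta$, and call a point of $\mathcal M$ *stable* if all eigenvalues of $\mathcal A(Z)$ have negative real part.

**Proposition 2** *Regular points are stable, and for $p\le2$ the converse holds. For each cell and each small $\delta>0$, there are a compact set $\mathcal N$ containing the cell and a smooth function $\mathcal V\ge0$ such that:*

*(i) $\mathcal N\subset\{|\zeta|\le\delta,\ |\Omega|\le r\}$, and $\mathcal N$ shrinks to the cell as $\delta\to0$;*

*(ii) on the boundary of $\mathcal N$, either $|\zeta|=\delta$ or $|\Omega|=r$;*

*(iii) on $\mathcal N$, $\mathcal V$ is comparable to $|\zeta|^2$, and $\dot{\mathcal V}\le-|\zeta|^2/2$.*

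**Proof:** On $\mathcal M$, the singular values of $Z$ are $s_1,\dots,s_p$. If $|\Omega|<s_p-s_{p+1}$, those of the symmetric part $Z-\Omega$ therefore exceed $s_{p+1}$. In a cell of the first kind we thus have $Z-\Omega\succ s_{p+1}I$. By (5), $\langle\zeta,\mathcal A\zeta\rangle$ is then negative definite.

Now let $p=2$, $\det Z>0$ and $\tau=\operatorname{tr}Z$. Then $\tau^2+2|\Omega|^2=(s_1+s_2)^2$. The eigenvalues of the $D$-blocks of $\mathcal A$ are $-(z_i+z_j)$, $i\le j$, where the $z_i$ are the eigenvalues of $Z$. Each row of $L_2$ is coupled to a row of $R_2$ through a singular value $\sigma<s_2$ of $C_2$. Unpaired rows are covered by $\sigma=0$. With $q=z^2+\tau z+s_1s_2$, the characteristic polynomial of such a pair is

$$\det\big((zI+Z)(zI+Z^T)-\sigma^2I\big)=(q-\sigma^2)^2-\sigma^2(s_1-s_2)^2=\prod_\pm\big(z^2+\tau z+(s_1\pm\sigma)(s_2\mp\sigma)\big).$$

All blocks are therefore stable when $\tau>0$. Conversely, stability of the $D$-blocks forces $\operatorname{Re}z_i>0$, which for $p\le2$ is regularity.

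These computations also show that each cell is both open and closed in $\mathcal M\cap\{|\Omega|\le r\}$. For small $\delta$, the compact set $\{|\zeta|\le\delta,|\Omega|\le r\}$ therefore splits into a part $\mathcal N$ near the cell and a remainder at positive distance from it. This gives (i) and (ii).

Let $P(Z)\succ0$ solve $\mathcal A^TP+P\mathcal A=-I$, and put $\mathcal V=\langle\zeta,P\zeta\rangle$. Since $\dot Z=O(|\zeta|)$, we have $\dot{\mathcal V}=-|\zeta|^2+O(|\zeta|^3)$. ∎

For a smooth function $f$ of $\Omega$, Propositions 1 and 2 give, on $\mathcal N$,

$$E\Delta\mathcal V\le-\tfrac12\eta|\zeta|^2+c_1\eta^2, \tag{7}$$
$$E\Delta f=-\eta^2\big\langle\nabla f,\ \Omega_\Gamma+O(|\zeta|)\big\rangle+O(\eta^2|\zeta|^2+\eta^4), \tag{8}$$
$$|\Delta\mathcal V|+|\Delta f|=O(\eta|\zeta||A|+\eta^2|A|^2). \tag{9}$$

The estimates for $f$ hold on all of $\{|\zeta|\le1\}$. Since the test functions are bounded, the left side of (9) is also $O(\eta|A|)$.

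## 3. AS MANY NEURONS AS MODES

### 3.1. The Working Region

In Sections 3.1–3.3 we assume $\operatorname{rank}C=p$ and $2\le p<n$. Let $\mathcal P$ be the open set of weights for which

$$E\big[(|y|^2-|\lambda|^2)\,xx^T\big]\succ0\quad\text{and}\quad E\big[(|x|^2-|\rho|^2)\,yy^T\big]\succ0. \tag{10}$$

These conditions say that, in a weighted mean, neither layer puts out more power than it receives.

The set $\mathcal P$ contains every pair whose spectral norms are at most one. Indeed, in that case $|y|^2-|\lambda|^2\ge(u^Ty)^2$ for some $u\ne0$, and (A2) applies. For Gaussian data with $\Sigma_x=E[xx^T]$, the first matrix in (10) is

$$(E|y|^2-E|\lambda|^2)\Sigma_x+2C^T(I-LL^T)C\ \succeq\ (E|y|^2-3E|\lambda|^2)\Sigma_x$$

by the Cauchy–Schwarz inequality. For whitened Gaussian signals, $\mathcal P$ thus contains all weights with $|L|^2<m/3$ and $|R|^2<n/3$. The correct value of these squared norms is $p$.

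Let $\Theta(w)$ be the largest principal angle between the column space of $L$ or $R$ and the corresponding principal subspace. Set $\Theta=\pi/2$ if either matrix loses rank. Fix **any** compact $\mathcal K\subset\mathcal P$ containing a neighborhood of $\mathcal M$, and **any** $\Theta_0\in(0,\pi/2)$. The *breakdown time* is

$$T\triangleq\min\{k:\ w_k\notin\mathcal K\ \text{ or }\ \Theta(w_k)>\Theta_0\}.$$

Let $\nu(w)$ be the least $\nu\ge0$ with $D_L,D_R\succeq-\nu I$. We work on the compact set
$$\mathcal X=\{w\in\mathcal K:\ \Theta\le\Theta_0,\ \nu\le1/2\}.$$
There the singular values of $L_1$ and $R_1$ are at least $\cos\Theta_0/\sqrt2$, so $Z^{-1}$ is bounded.

Let $J$ be block diagonal with blocks $\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, followed by a single zero if $p$ is odd. We use $\omega,G,a,b$ from Proposition 1 for this $J$.

### 3.2. Lyapunov-like Function

By Proposition 1, the drift of $\omega$ is $O(\eta^2|F|^2)$, and its leading variance is at least $c\eta^2|G|^2$. The main step is to show that the variance dominates the drift, up to a time derivative and a multiple of $\nu$. No stability is assumed.

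**Proposition 3** *There is a function $W_0$, smooth near $\mathcal X$, such that $|F|^2\le\dot W_0+c_2(|G|^2+\nu)$ on $\mathcal X$.*

**Proof:** Call a function *controlled* if it has an upper bound of this form. Sums and positive multiples of controlled functions are controlled.

*Step 1.* Let $\Pi_L$ and $\Pi_R$ project onto the orthogonal complements of the column spaces of $L$ and $R$. On the column space of $L$, the eigenvalues $t$ of $LL^T-I$ are those of $D_L$. They lie in $[-\nu,d]$ for a constant $d\ge1$, so $t^2\le dt+(1+d)\nu$. Therefore

$$(I-LL^T)^2\preceq(1+d)(\Pi_L+\nu I)-d(I-LL^T),$$

and likewise for $R$. By (4), for each fixed $p\times p$ matrix $X$,

$$|\dot LX|^2+|\dot RX|^2\le(1+d)\big(|\Pi_LCRX|^2+|\Pi_RC^TLX|^2\big)-d\operatorname{tr}(X^T\dot ZX)+O(\nu). \tag{11}$$

Now $\Pi_LG=\Pi_LCRJR^T$ and $\Pi_RG^T=-\Pi_RC^TLJL^T$, and the singular values of $L$ and $R$ are bounded below. Taking $X=J$ in (11) shows that
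$$g\triangleq|\dot LJ|^2+|\dot RJ|^2$$
is controlled. For even $p$ we have $g=|F|^2$, and the proof is complete.

*Step 2.* Let $p$ be odd and let $v$ be the last coordinate vector, so that $JJ^T=I-vv^T$. Put
$$u=(\det Z)Z^{-T}v,\qquad P=uv^T+vu^T-(u^Tv)vv^T .$$
Then $P$ is symmetric and $Pv=u$. The entries of $u$ are the cofactors of the last column of $Z$, so they depend only on $ZJ$. By (4), $\dot ZJ=O(\sqrt g)$, and hence $\dot P=O(\sqrt g)$.

Since $C_2=0$, we have $L_2ZJ=-\dot L_2J=O(\sqrt g)$. Thus $L_2Z=L_2Zvv^T+O(\sqrt g)$. Multiplying on the right, first by $P$ and then by $(\det Z)Z^{-1}$, gives

$$L_2ZP=L_2Zvu^T+O(\sqrt g)=(\det Z)L_2+O(\sqrt g).$$

The function $W_1=-\operatorname{sgn}(\det Z)\operatorname{tr}(L_2PL_2^T)$ is smooth near $\mathcal X$, and
$$\dot W_1=2|\det Z|\,|L_2|^2+O(|L_2|\sqrt g)\ge c|L_2|^2-O(g).$$
So $|L_2|^2$ is controlled. Since $\dot Z$ is symmetric, the same argument with $Z^T$ controls $|R_2|^2$.

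*Step 3.* The top block of $CR-LL_1^{-1}SR_1$ vanishes, so $\Pi_LCR=O(|L_2|)$. Similarly, $\Pi_RC^TL=O(|R_2|)$. Taking $X=I$ in (11) shows that $|F|^2$ is controlled. ∎

**Proposition 4** *There are bounded functions $\psi$ and $Y$ such that, on $\mathcal X$ and for small $\eta$,*
$$E\Delta(\psi+\eta Y)\ge c\eta^3-c_3\eta^2\nu .$$

**Proof:** On $\mathcal M$ we have $G=0$, so $\mathcal L|G|^2=E|DG\,F_A|^2$. There the lower left block of $DG\,F_A$ is $-y_2\rho^TZJR_1^T$, which has positive mean square by (A2). Hence $\mathcal L|G|^2\ge c$ on $\mathcal M$.

By Proposition 1(iii), $b=O(|F|^2|A|^2)$ on $\mathcal X$. Choose $c_4$ with $|Eb|\le c_4|F|^2$, and put
$$W=(c_4+2)W_0+\Lambda|G|^2 ,$$
with $\Lambda$ so large that $\mathcal LW\ge2$ on $\mathcal M$. In $\mathcal X$, the field $F$ vanishes only on $\mathcal M$. Compactness therefore gives
$$\mathcal LW\ge1-O(|F|)\quad\text{on }\mathcal X.$$
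The time derivative of $\Lambda|G|^2$ is $O(|G||F|)$, so it is at least $-|F|^2-O(|G|^2)$. By Proposition 3,
$$Eb+\dot W\ge|F|^2-c_5(|G|^2+\nu).$$

By Proposition 1(i), we can choose $\mu>0$ with $\frac\mu2Ea^2\ge c_5|G|^2$. Define $\psi=e^{\mu\omega}$ and $Y=\mu\psi W$. Expanding in $\omega$, and using $a=O(|F||A|)$, we get
$$E\Delta\psi=\mu\eta^2\psi\big(Eb+\tfrac\mu2Ea^2\big)+O(\eta^3|F|).$$
Next, $\dot\psi=0$, $D\psi\,F_A=\mu\psi a$ and $D^2\psi(F_A,F_A)=\psi(\mu^2a^2+2\mu b)$. So (3) gives
$$E\Delta Y=\mu\psi(\eta\dot W+\eta^2\mathcal LW)+O(\eta^2|F|+\eta^3).$$
Combining the two expansions,
$$E\Delta(\psi+\eta Y)\ge\mu\eta^2\psi\big(|F|^2+\eta-c_5\nu\big)-O(\eta^3|F|+\eta^4).$$
Since $2\eta^3|F|\le\eta^{5/2}(|F|^2+\eta)$, the last term is absorbed for small $\eta$. ∎

### 3.3. Breakdown

It remains to keep $\nu$ well below $\eta$. This is where (10) is used.

**Theorem 1** *Let $\operatorname{rank}C=p$ and $2\le p<n$. There is a constant $c_*$, depending only on the law, $\mathcal K$ and $\Theta_0$, with the following property. For all admissible gains with $\eta_0\le1/c_*$, every start with $D_L,D_R\succeq0$, and every $t>0$,*
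$$\Pr\Big(\sum_{k<T}\eta_k^3>t\Big)\le c_*\Big(\frac1t+\eta_0\Big).$$
*In particular, this holds for every start with orthonormal columns.*

**Proof:** Put $\Phi=I-\eta_k\lambda\rho^T$ and $Q=(|y|^2-|\lambda|^2)\rho\rho^T$, evaluated at step $k$. Rule (1) says that $L_{k+1}=L_k\Phi+\eta_ky\rho^T$. Multiplying out gives the exact identity

$$D_L(k+1)=\Phi^TD_L(k)\Phi+\eta_k^2Q. \tag{12}$$

By (10), $EQ\succeq cI$ on $\mathcal X$. We track the negative part of $D_L$ with a matrix version of Lindley's queueing recursion:

$$N_0=0,\qquad N_{k+1}=\frac{\eta_k}{\eta_{k+1}}\big[\Phi^TN_k\Phi-\eta_kQ\big]_+ ,$$

where $[\cdot]_+$ is the positive semidefinite part. By (12),
$$D_L(k+1)+\eta_{k+1}N_{k+1}\succeq\Phi^T\big(D_L(k)+\eta_kN_k\big)\Phi .$$
Hence $D_L(k)\succeq-\eta_kN_k$ for all $k$. Define $N_k'$ for $D_R$ in the same way.

Fix a small $\varepsilon>0$. Let $T'$ be the minimum of $T$ and the first time at which $|N_k|$ or $|N'_k|$ exceeds $\varepsilon$. For $k<T'$ we have $\nu(w_k)\le\varepsilon\eta_k$, so $w_k\in\mathcal X$. If $\varepsilon$ is small, Proposition 4 shows that the conditional mean of

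$$\psi(w_{k+1})-\psi(w_k)+\eta_k\big(Y(w_{k+1})-Y(w_k)\big)$$

is at least $c\eta_k^3$. The partial sums of these increments are bounded by a constant. This follows by summation by parts, because $\psi$ and $Y$ are bounded and the gains are monotone. Therefore

$$E\sum_{k<T'}\eta_k^3=O(1). \tag{13}$$

We now bound $\Pr(T'<T)$. Admissibility gives $\eta_k/\eta_{k+1}\le1+\eta_k$. For $k<T'$ we thus have
$$|N_{k+1}|\le|N_k+\eta_kX_k|,\qquad X_k=-Q+O\big((|N_k|+\eta_k)(1+|A|^2)\big).$$
Since $N_k\succeq0$, we have $\langle N_k,EX_k\rangle\le-c|N_k|$ for small $\varepsilon$ and $\eta_0$. Conditionally on the past,

$$E|N_{k+1}|^4\le|N_k|^4-c\eta_k|N_k|^3+O(\eta_k^2|N_k|^2+\eta_k^4)\le|N_k|^4+O(\eta_k^4).$$

The same holds for $N'$. Stopping at $T'$ and using (13),
$$\varepsilon^4\Pr(T'<T)=O\Big(E\sum_{k<T'}\eta_k^4\Big)=O(\eta_0).$$
Markov's inequality applied to (13) completes the proof. ∎

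### 3.4. Unbounded Weights

When all the modes of a tall matrix are learned, the weights leave every bounded set.

**Proposition 5** *Let $2\le p=n=\operatorname{rank}C<m$. Start with $R$ orthogonal and $L$ arbitrary, and use admissible gains. Given $K>0$, let $T^K$ be the first time at which $|L_k|>K$. Then $E\sum_{k<T^K}\eta_k^3=O(1)$ if $\eta_0$ is small enough, depending on $K$. Consequently, if $\eta_k\to0$ and $\sum\eta_k^3=\infty$, then $\sup_k|L_k|=\infty$ almost surely.*

**Proof:** Here $I-RR^T=0$, so $R$ never changes and $B=0$. Summing Proposition 1(i) over an orthonormal basis of skew matrices gives $E\Delta|\Omega|^2\ge c\eta^2|\dot L|^2$ for small $\eta$.

If $\dot L=0$, then $CR=LZ$ has rank $p$, so $Z$ is invertible and $w\in\mathcal M$. As in Proposition 4, $\mathcal L|\dot L|^2\ge c-O(|\dot L|)$ on $\{|L|\le K\}$. The time derivative of $|\dot L|^2$ is $O(|\dot L|^2)$. By (3), for a small $\varepsilon>0$,
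$$E\Delta\big(|\Omega|^2+\varepsilon\eta|\dot L|^2\big)\ge c\eta^3 .$$
Sum as in (13). For the last assertion, apply the bound for each integer $K$, starting from a time at which the gain is small enough. ∎

### 3.5. Sharpness

The next bound is stated for every rank, since we also need it in Section 4.

**Proposition 6** *Fix a regular start and $\delta>0$. For admissible gains with $\eta_0$ small,*
$$\Pr(T_\delta\le k)=O\Big(\sum_{j<k}\eta_j^2\Big).$$
*If $\operatorname{rank}C=p$, the squares can be replaced by cubes. In that case, $T_\delta=\infty$ and $\zeta(w_k)\to0$ with probability at least $1-O(\sum_j\eta_j^3)$.*

**Proof:** We may take $\delta$ small. Choose a cell of radius $r>|\Omega(w_0)|$ containing $w_0$, and take $\mathcal N$ and $\mathcal V$ from Proposition 2. By (7) and (9),

$$E\Delta(\mathcal V^2)\le-c\eta|\zeta|^4+O(\eta^2|\zeta|^2+\eta^4)\le-c'\eta\mathcal V^2+O(\eta^3). \tag{14}$$

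Let $f\ge0$ be a smooth function of $\Omega$ that vanishes at the start and equals one when $|\Omega|=r$. By (8), $E\Delta f=O(\eta^2)$. In rank $p$, Proposition 1(iii) improves this to $O(\eta^2|\zeta|^2)$, which is absorbed as in (14). So $H=\mathcal V^2+f$ starts at zero, and its drift in $\mathcal N$ is at most $O(\eta^2)$, or $O(\eta^3)$ in rank $p$.

On the boundary of $\mathcal N$ we have $H\ge\beta$ for some $\beta>0$. A step out of $\mathcal N$ crosses this boundary. It therefore ends with $H\ge3\beta/4$, unless its length exceeds a fixed constant. By (A1), step $j$ is that long with probability $O(e^{-c/\eta_j})$. Markov's inequality at the exit time gives both probability bounds.

Finally, suppose $\sum\eta_j^3<\infty$. By (14) and the supermartingale convergence theorem, on the event of no exit, $\mathcal V^2(w_k)$ converges and $\sum\eta_k\mathcal V^2(w_k)<\infty$. Since $\sum\eta_k=\infty$, the limit is zero. ∎

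For small $\delta$ we have $T_\delta\le T$. Theorem 1 and Proposition 6 therefore combine as follows.

**Corollary 1** *Let $\operatorname{rank}C=p$ and $2\le p<n$. Start at a regular point, for instance at the exact singular vectors.*

*(a) For constant gain $\eta$ and each $\varepsilon>0$, there are $t_1,t_2>0$ such that, for all small $\eta$,*
$$\Pr\big(t_1\eta^{-3}\le T\le t_2\eta^{-3}\big)\ge1-\varepsilon .$$

*(b) Let $\eta_k=\eta(1+\eta k)^{-\gamma}$. If $0\le\gamma\le1/3$, then $T<\infty$ with probability $1-O(\eta)$. If $1/3<\gamma\le1$, then $T=\infty$ and $\zeta(w_k)\to0$ with probability $1-O(\eta^2)$.*

In (b) we used that $\sum\eta_k^3$ is infinite for $\gamma\le1/3$ and is $O(\eta^2)$ otherwise.

## 4. FEWER NEURONS THAN MODES

### 4.1. A Fourth-Moment Criterion

When $C_2\ne0$, the matrix $\Gamma$ of (6) need not vanish, and (8) gives a drift of order $\eta^2$. Take a constant gain. We call a start

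* *locked* if, for every $\delta>0$, there is $c>0$ such that $\Pr(T_\delta\le e^{c/\eta})\le e^{-c/\eta}$ for all small $\eta$;
* *expelled* if, for every $\varepsilon>0$, there are $\delta,t_1,t_2>0$ such that $\Pr(t_1\le\eta^2T_\delta\le t_2)\ge1-\varepsilon$ for all small $\eta$.

**Theorem 2**

*(a) If $p=1$, every stable start is locked.*

*(b) Let $p=2$. If $\operatorname{tr}\Gamma>0$, every stable start is locked. If $\operatorname{tr}\Gamma<0$, every stable start is expelled, except possibly for one value of the rotation $L_1R_1^T$.*

*(c) Let $p\ge2$, and suppose that $r_0\triangleq|\Gamma-\kappa S|/|\kappa|<s_p-s_{p+1}$ for some $\kappa\ne0$. Consider a start in $\mathcal M$ with $Z+Z^T\succ0$ and $|\Omega|<s_p-s_{p+1}$. It is locked if $\kappa>0$. It is expelled if $\kappa<0$ and $|\Omega|>r_0$.*

**Proof:** Put $h=\langle\Omega,\Omega_\Gamma\rangle$. We prove a test for each behavior and then check the cases.

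*Locking.* Suppose that $w_0$ lies in a cell of radius $r>|\Omega(w_0)|$, and that $h>0$ wherever $|\Omega|=r$ in the cell. We use an exponential drift argument of the kind in [14].

Choose $u_1\in(|\Omega(w_0)|^2,r^2)$ close to $r^2$, and then $\delta$ small. By compactness, the quantity $2\langle\Omega,\Omega_\Gamma+O(|\zeta|)\rangle$ arising from (8) is at least some $c_6>0$ on $\mathcal N\cap\{|\Omega|^2\ge u_1\}$. Put $\varepsilon=c_6/(4c_1)$. Choose $\beta\in(0,(r^2-u_1)/2]$ so that $\varepsilon\mathcal V\ge\beta$ on $\mathcal N\cap\{|\zeta|=\delta\}$, and put $u_2=u_1+\beta/4$.

Let $\chi$ be smooth, with $0\le\chi'\le1$, $\chi=0$ on $[0,u_1]$ and $\chi'=1$ on $[u_2,r^2]$. The function $H=\varepsilon\mathcal V+\chi(|\Omega|^2)$ starts at zero and is at least $\beta$ on the boundary of $\mathcal N$. By (7) and (8), for small $\eta$,
$$E\Delta H\le-\tfrac14\varepsilon\eta|\zeta|^2+c_6\eta^2(\tfrac12-\chi').$$
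Use $e^z\le1+z+z^2e^{|z|}$, together with (9), the bound $\Delta H=O(\eta|A|)$, and (A1). For a small fixed $\alpha>0$ we obtain
$$E\,e^{\alpha\Delta H/\eta}\le1-\tfrac18\alpha\varepsilon|\zeta|^2+\alpha c_6\eta(\tfrac12-\chi')+O(\eta^2).$$

The right side is always at most 2. It can exceed 1 only where $|\Omega|^2<u_2$ and $|\zeta|^2=O(\eta)$, and there $H\le\beta/2$. So the mean of $e^{\alpha H/\eta}$, stopped on leaving $\mathcal N$, grows by at most $e^{\alpha\beta/(2\eta)}$ per step. Treating the exit step as in Proposition 6, we get
$$\Pr(T_\delta\le k)\le(k+1)e^{-\alpha\beta/(4\eta)}+O(ke^{-c/\eta}).$$
Thus $w_0$ is locked.

*Expulsion.* Let $w_0$ be regular. Suppose there are a smooth function $f$ of $\Omega$, a compact neighborhood $\mathcal I$ of $w_0$ in $\mathcal M$, and $\beta>0$, such that:

1. $-\langle\nabla f,\Omega_\Gamma\rangle\ge2c_7>0$ on $\mathcal I$;
2. along every path in $\mathcal I$ from $w_0$ to the relative boundary of $\mathcal I$, the function $f$ falls at some point at least $4\beta$ below an earlier value.

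Put $k_1=\lceil t\eta^{-2}\rceil$, where $c_7t-2\beta$ exceeds the oscillation of $f$ on $\{|\zeta|\le1\}$. By (9), the martingale part of $f(w_k)$, stopped at $\min(k_1,T_\delta)$, has variance $O(t(\delta^2+\eta^2))$. Take $\delta$ small, and then $\eta$ small. By Doob's inequality and (A1), with probability as close to one as desired, this martingale stays in $[-\beta,\beta]$ and all steps up to that time are shorter than $\sqrt\eta$.

On this event, suppose that $T_\delta>k_1$. Project the iterates onto $\mathcal M$ and join successive projections by short arcs. Along the resulting path, $f$ is within $\beta/2$ of its value at the corresponding iterate. While the path is in $\mathcal I$, (8) gives a drift of at least $c_7\eta^2$ per step, so $f$ cannot fall by more than $3\beta$ along it.

By property 2, the path never reaches the boundary of $\mathcal I$. Hence $f(w_{k_1})\ge f(w_0)+c_7t-2\beta$, which contradicts the choice of $t$. So $T_\delta\le k_1$. Proposition 6 supplies the matching lower bound, and $w_0$ is expelled.

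*The three cases.* In (a), $\Omega\equiv0$, so the locking hypothesis holds vacuously.

In (c), we have $\big|h-\kappa|\Omega|^2\big|\le|\kappa|r_0|\Omega|$ on $\mathcal M$. So $h$ has the sign of $\kappa$ wherever $|\Omega|>r_0$. If $\kappa>0$, use a cell of radius close to $s_p-s_{p+1}$. If $\kappa<0$, use $f=|\Omega|^2$ and $\mathcal I=\mathcal M\cap\{|\Omega|\ge r'\}$, with $r_0<r'<|\Omega(w_0)|$.

In (b), let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. On the component of $\mathcal M$ containing $w_0$, the sign $e=\det L_1$ is constant and $L_1R_1^T=I\cos\theta-J\sin\theta$. Stability means $|\theta|<\pi/2$. For any $2\times2$ matrix $X$,
$$e\,\langle J,L_1^TXR_1\rangle=\operatorname{tr}X\,\sin\theta+\langle J,X\rangle\cos\theta .$$
Taking $X=S$ and $X=\Gamma$ gives
$$h=\tfrac12(s_1+s_2)\sin\theta\,\big(\operatorname{tr}\Gamma\,\sin\theta+\langle J,\Gamma\rangle\cos\theta\big).$$
If $\operatorname{tr}\Gamma>0$, then $h>0$ near $\theta=\pm\pi/2$. The locking test applies to a cell of nearly maximal radius.

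If $\operatorname{tr}\Gamma<0$, take $f=e\langle J,\Omega\rangle=(s_1+s_2)\sin\theta$. Then $-\langle\nabla f,\Omega_\Gamma\rangle=c\sin(\theta-\theta_*)$ for some $|\theta_*|<\pi/2$. For a start $\theta_0>\theta_*$, use $\mathcal I=\{\theta_0-\varepsilon\le\theta\le\pi/2+\varepsilon\}$ with $\varepsilon$ small. At its left end, $f$ is below its initial value. A path to its right end must first pass the maximum of $f$ at $\pi/2$. So property 2 holds. For $\theta_0<\theta_*$, use $-f$ and the corresponding arc through $-\pi/2$. ∎

### 4.2. Gaussian Signals

For Gaussian data, Isserlis' formula gives

$$\Gamma=|C_2|^2S+E[y_1y_2^T]\,C_2\,E[x_2x_1^T]. \tag{15}$$

For whitened signals the second term vanishes. If $\operatorname{rank}C>p$, Theorem 2(c) then applies with $\kappa=\sum_{i>p}s_i^2$ and $r_0=0$. On $\mathcal M$ we have $E\Delta\Omega=-\kappa\eta^2\Omega$. The modes that the network discards thus pull it toward the set $\Omega=0$, where the Riccati equation of [1] holds.

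Together with Corollary 1, this settles the whitened Gaussian case for $2\le p<n$. Started at the exact singular vectors, the network survives exponentially long if and only if $s_{p+1}>0$.

Colored signals can reverse the pull. Take $p=2$ and $C=\operatorname{diag}(3,2,1)$, with

$$E[xx^T]=\begin{bmatrix}10&0&3\\0&10&0\\3&0&10\end{bmatrix},\qquad E[yy^T]=\begin{bmatrix}10&0&\pm3\\0&10&\pm3\\\pm3&\pm3&10\end{bmatrix}.$$

All eigenvalues of these matrices exceed 5, so the joint covariance is positive definite. By (15), $\operatorname{tr}\Gamma=5\pm9$. Also, $\Gamma$ is not symmetric, so the exceptional angle $\theta_*$ is not zero. The exact singular vectors are therefore locked for the plus sign and expelled for the minus sign. The ODE is the same in both cases.

## 5. CONCLUSION

We have determined how long a singular subspace network keeps what it has learned from independent, nondegenerate, light-tailed samples, in the cases below. With as many neurons as modes, and $2\le p<n$, it breaks down after order $\eta^{-3}$ samples, and the critical decay exponent for the gain is $1/3$. With fewer neurons than modes, the outcome depends on fourth moments that the ODE does not contain. Our criterion is sharp for two neurons when $\operatorname{tr}\Gamma\ne0$, and for whitened Gaussian signals when the network starts at the exact singular vectors.

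Several questions remain open. We have not treated $\operatorname{tr}\Gamma=0$ with $p=2<\operatorname{rank}C$, or general $\Gamma$ with $p\ge3$. Expulsion is proved only from a small fixed neighborhood, and unbounded growth of the weights only for $p=n$. The proofs suggest that a rule meant for permanent adaptation should include a term that damps the skew part of $L^TCR$.
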